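# LOW FREQUENCY ESTIMATION FOR STOCHASTIC DAMPING HAMILTONIAN SYSTEMS.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-parametric estimators for kinetic diffusions with unobserved velocity use observation times that merge, at least locally. We dispense with this requirement in two stationary settings. First, under growth and moment conditions, positions separated by random gaps identify a constant diffusion matrix and any drift which is analytic in the speed. The law of the gaps only needs an infinite compact support in $(0,+\infty)$. Second, we consider periodic systems with linear damping, in which the force and the positive definite damping and diffusion matrices are unknown functions of the position, in a Sobolev ball of order $s\ge 5d+24$. We prove a global Lipschitz stability estimate, and show that the minimax $\mathbb L^2$ rate for these coefficients from $n$ positions is $n^{-s/(2s+2+d)}$. This holds for random gaps as above, and for every fixed step below a threshold depending only on the parameter set. No gradient structure or fluctuation-dissipation relation is assumed.

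*MSC 2020:* 62G05, 62M05, 60H10, 35R30.

*Keywords:* hypoelliptic diffusion, partial observations, low frequency data, identifiability, minimax rate, recursive estimation.

## 1. INTRODUCTION.

Consider the process $Z_t=(X_t,Y_t)$, made of a $d$-dimensional position and of its velocity, which solves

$$dX_t=Y_t\,dt,\qquad dY_t=\sigma(X_t)\,dW_t+b(X_t,Y_t)\,dt, \tag{1.1}$$

where $W$ is a standard Brownian motion. When $b(x,y)=-c(x,y)y-\nabla V(x)$, this is a stochastic damping Hamiltonian system in the sense of Wu (2001). The process is stationary, and only the positions at times $0=T_0<\dots<T_n$ are recorded.

Cattiaux, León and Prieur (2014) studied non-parametric estimation for such data when the step goes to $0$. Cattiaux, León and Prieur (2015) showed that it suffices to observe, once per unit of time, a burst of four positions whose spacing goes to $0$. Their recursive estimator of the drift converges at any rate $n^{-\theta}$ with $\theta<1/4$. In both papers the velocity is replaced by a finite difference, so that some times have to merge.

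We ask whether any merging is needed. We consider two designs, neither of which depends on $n$.

* **(D1)** $T_\ell=\ell\Delta$ for a fixed $\Delta>0$.
* **(D2)** The gaps $T_\ell-T_{\ell-1}$ are observed, i.i.d. and independent of $Z$. The support of their known law $\nu$ is an infinite compact subset of $(0,+\infty)$.

For instance, $\nu$ may be uniform on an interval which is as short, and as far from $0$, as one wishes. In these designs the data form a hidden Markov model, and no velocity can be reconstructed. The spectral methods for low frequency data of Gobet, Hoffmann and Reiß (2004) and Nickl (2024) do not apply, since they require a reversible, elliptic and fully observed process.

Our estimator only uses empirical means of the variables

$$\Xi_\ell=w(T_\ell-T_{\ell-k})\,w'(T_{\ell+k'}-T_\ell)\,
\exp\big(\mathrm i(\xi_-\cdot X_{T_{\ell-k}}-\xi\cdot X_{T_\ell}+\xi_+\cdot X_{T_{\ell+k'}})\big). \tag{1.2}$$

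The weights $w,w'$, the lags $k,k'$ and the frequencies $\xi_\pm$ stay in a finite set. Only the range of $\xi$ grows with $n$. These means are updated recursively, and the coefficients are fitted to them.

Two facts replace the finite differences. The first is that a change of clock in (1.1) can be absorbed by a dilation of the velocity, which leaves the transport term unchanged. The clock can then be made complex, so that correlations are analytic in time. This combines the complex scaling of Aguilar and Combes (1971) with the parameter trick of Angenent (1990). The second is that an oscillation of the coefficients at a high frequency $\xi$ leaves a trace of relative size $1/|\xi|$ in the law of three positions, even if the times are far apart. We compute this trace and show that it is injective. We then pass from uniqueness and ellipticity to stability by a compactness argument familiar in inverse problems, see Stefanov and Uhlmann (2009).

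Section 2 contains the hypotheses and the properties of the semigroup. Section 3 deals with identification, Section 4 with stability and estimation, and Section 5 with the lower bound. Section 6 discusses limitations and related work.

Here is what we obtain. On $\mathbb R^d$, design (D2) identifies a constant $\sigma$ and any drift analytic in the speed, under the growth and moment conditions $\mathcal H_1$ (Theorem 3.1). On the torus, let $b(x,y)=F(x)-c(x)y$, with $c$ and $\sigma^2$ symmetric and uniformly positive, and $(F,c,\sigma^2)$ in a Sobolev ball of order $s\ge5d+24$. Then the minimax $\mathbb L^2$ rate for this triple is $n^{-s/(2s+2+d)}$, under (D2) and under (D1) with $\Delta\le\Delta_0$ (Theorems 4.10 and 5.1). The threshold $\Delta_0>0$ depends only on the parameter set.

## 2. THE MODEL AND ITS PROPERTIES.

The matrix $\sigma$ is symmetric positive definite and $a=\sigma^2/2$. We denote by $P_t$ the semigroup of $Z$, with generator

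$$L=y\cdot\nabla_x+b\cdot\nabla_y+a:\nabla_y^2 .$$

We work under one of the following sets of assumptions.

**Hypothesis $\mathcal H_1$:**

(i) the position lives in $\mathbb R^d$, $\sigma$ is constant and $b$ is locally Lipschitz;

(ii) there is a $C^1$ function $V\ge1$ with $|x|+|\nabla V|^2\le CV$ such that, setting $H=V(x)+|y|^2/2$, one has $|\mathrm{div}_y\,b|^2\le CH$ almost everywhere;

(iii) there is $\epsilon>0$ such that, for every $(x,y)$, the map $\lambda\mapsto b(x,\lambda y)$ extends holomorphically to the disc $|\lambda-1|<\epsilon$, where it satisfies $|b(x,\lambda y)|^2\le CH(x,y)$;

(iv) the law of $Z_0$ is an invariant probability $\mu$, and $\int e^{\kappa_0H}d\mu<+\infty$ for some $\kappa_0>0$.

Conditions (i)–(iii) hold for $b=-c(x,y)y-\nabla V(x)$ if $V$ has a bounded Hessian and grows at least linearly, and $c(x,y)=c_0(x)+c_1(x)/(1+|y|^2)$ with bounded, locally Lipschitz matrices $c_0,c_1$. No analyticity in $x$ is required.

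**Hypothesis $\mathcal H_2$:** the position lives in $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, $b(x,y)=F(x)-c(x)y$, and $\vartheta=(F,c,a)$ belongs to

$$\Theta=\big\{\|\vartheta\|_{W^{s,2}(\mathbb T^d)}\le R,\ \ c\text{ and }a\text{ symmetric},\ \ c,a\ge R^{-1}Id\big\}.$$

Here $s\ge5d+24$ and $R>\|(0,Id,Id)\|_{W^{s,2}}$ are fixed. In this case we put $V=1$ and $H=1+|y|^2/2$.

In both cases $LH\le CH$, so there is no explosion. Constants $C$ may change from line to line, and under $\mathcal H_2$ they are uniform over $\Theta$. We write $\|\cdot\|$ for the $\mathbb L^2$ norm with respect to Lebesgue measure, $\langle u,v\rangle=\int uv$ for the bilinear pairing, and $\mathsf T$ for transposition. Also $\langle y\rangle=(1+|y|^2)^{1/2}$.

### 2.1. Analyticity in time.

Let $\mathcal V$ be the space with norm $\|u\|_{\mathcal V}^2=\|\nabla_yu\|^2+\|\sqrt H u\|^2$, and $\mathcal V'$ its dual. A bounded measurable family of operators $B(r):\mathcal V\to\mathcal V'$, $0\le r\le t_0$, is called coercive if

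$$\mathrm{Re}\langle B(r)u,\bar u\rangle\le-C^{-1}\|u\|_{\mathcal V}^2+C\|u\|^2 .$$

The next lemma is the usual variational theory, see Degond (1986).

**Lemma 2.1.** *Let $B$ be coercive, $u_0\in\mathbb L^2$ and $f\in\mathbb L^2([0,t_0],\mathcal V')$. The problem*

$$\partial_ru=\pm y\cdot\nabla_xu+B(r)u+f,\qquad u(0)=u_0, \tag{2.2}$$

*has a unique solution in $\mathbb L^2([0,t_0],\mathcal V)$. The map $(u_0,f)\mapsto u$ is bounded into $\mathbb L^2([0,t_0],\mathcal V)\cap C([0,t_0],\mathbb L^2)$. If $B_\zeta$ is holomorphic in $\zeta$ for the operator norm, uniformly in $r$, and $B_0$ is coercive, then this map is holomorphic in $\zeta$ near $0$.*

*Proof.* For existence, add $\varepsilon\Delta_x$, apply Lions' theorem and let $\varepsilon\to0$. The energy bound is uniform because $y\cdot\nabla_x$ is skew.

Mollification in $x$ commutes with $y\cdot\nabla_x$, and is bounded on $\mathcal V$ since $\sqrt H\ge 1$ is Lipschitz. A mollified solution has its time derivative in $\mathbb L^2([0,t_0],\mathcal V')$. Passing to the limit gives continuity in $\mathbb L^2$ and the energy identity for every solution, hence uniqueness and the bound.

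For the last claim, treat $(B_\zeta-B_0)u$ as a source and sum the Neumann series. □

Under $\mathcal H_1$, let $\mathbb L^2_\kappa$ be the space with norm $\|e^{-\kappa H}u\|$. For $\kappa>0$ it contains the bounded functions.

Under $\mathcal H_2$, fix $\kappa\in(0,1]$ such that $\kappa a\le(2R)^{-1}Id$ on $\Theta$, and put

$$\psi=e^{-\kappa H},\qquad \mathcal L=\psi L\psi^{-1},\qquad S_t=\psi P_t\psi^{-1}.$$

Let $\Lambda=1-\Delta_x-\Delta_y+|y|^2$, and let $\mathbb H^k$ be the space with norm $\|u\|_k=\|\Lambda^{k/2}u\|$. This norm controls the $\mathbb L^2$ norm of every word of length at most $k$ in the letters $\partial_{x_i},\partial_{y_i},y_i$ applied to $u$. We set $m=4d+22$, so that $\Theta$ is compact in $C^{m+2}$. A prime refers to a second parameter $\vartheta'$. The Sobolev embedding in $x$ gives

$$\|(\mathcal L-\mathcal L')u\|+\|(\mathcal L-\mathcal L')^{\mathsf T}u\|\le C\|\vartheta-\vartheta'\|\,\|u\|_{2d+2}. \tag{2.3}$$

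**Proposition 2.4.** *Let $t_0>0$.*

*(a) Under $\mathcal H_1$ there is $M$, independent of $t_0$, with the following property. If $\kappa>0$ and $\kappa_1=\kappa e^{Mt_0}\le1$, then $t\mapsto P_t$ extends holomorphically near $t_0$, as a family of bounded operators from $\mathbb L^2_\kappa$ to $\mathbb L^2_{\kappa_1}$.*

*(b) Under $\mathcal H_2$, let $k\le m+2$ be even. Then $S_t$ is a strongly continuous semigroup on $\mathbb H^k$. It extends holomorphically to a disc centered at $t_0$ which does not depend on $\vartheta$. For $t$ in this disc or in $[0,t_0]$, one has $\|S_tu\|_k\le C\|u\|_k$ and*

$$\|(S_t-S_t')u\|\le C\min\big(\|\vartheta-\vartheta'\|_\infty\|u\|,\ \|\vartheta-\vartheta'\|\,\|u\|_{2d+2}\big). \tag{2.5}$$

*The same holds for $S_t^{\mathsf T}$.*

**Remark 2.6.** We do not claim that $L$ is sectorial. For operators of this type, the general theory locates the spectrum in a cusp, see Eckmann and Hairer (2003), which does not imply analyticity in time. ♢

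*Proof.* **First step: coercivity.** If $\partial_ru=Lu$, then $e^{-\kappa(r)H}u$ solves (2.2) with $f=0$ and

$$B=a:(\nabla_y+\kappa y)^{\otimes2}+b\cdot(\nabla_y+\kappa y)+\kappa\,y\cdot\nabla V-\dot\kappa H. \tag{2.7}$$

An integration by parts gives

$$\mathrm{Re}\langle Bu,\bar u\rangle=-\int a\nabla_yu\cdot\nabla_y\bar u+\int\Big(\kappa^2ay\cdot y+\kappa\,y\cdot(b+\nabla V)-\tfrac12\mathrm{div}_yb-\dot\kappa H\Big)|u|^2. \tag{2.8}$$

Under either hypothesis, if $\kappa(r)\le1$ the bracket is at most $(C\kappa-\dot\kappa)H+C/\kappa$. Hence $B$ is coercive for $\kappa(r)=\kappa(0)e^{Mr}\le1$ with $M=C+1$. Under $\mathcal H_2$ it is also coercive for our constant $\kappa$, since $y\cdot b\le C|y|-|y|^2/R$.

Let $g\in C_c^\infty$. We claim that $P_tg$ solves $\partial_tu=Lu$ in the sense of distributions, and that $e^{-\kappa H}P_tg$ is locally square integrable in $t\ge0$ with values in $\mathcal V$, for every $\kappa>0$. Cut off $b$ by a function of $H/n$ and mollify it. This preserves the bounds on $b$ and $\mathrm{div}_yb$. For the resulting drifts the claim is classical. The bounds of Lemma 2.1 for the exponential choice of $\kappa(r)$ are uniform in $n$, and the semigroups converge pointwise. The claim follows.

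**Second step: a complex clock.** Take $\varphi\in C_c^\infty((0,t_0))$ with integral $1$. For small real $\zeta$, put

$$\lambda(r)=1+\zeta\varphi(r),\qquad\theta(r)=\int_0^r\lambda,\qquad v(r,x,y)=P_{\theta(r)}g\big(x,y/\lambda(r)\big).$$

Then $v(0)=g$, $v(t_0)=P_{t_0+\zeta}g$, and the chain rule gives

$$\partial_rv=y\cdot\nabla_xv+\Big(\lambda^2b(x,y/\lambda)-\frac{\dot\lambda}{\lambda}y\Big)\cdot\nabla_yv+\lambda^3a:\nabla_y^2v. \tag{2.9}$$

The transport term does not depend on $\zeta$. Thus $e^{-\kappa(r)H}v$ solves (2.2), with an operator $B_\zeta$ obtained by putting the coefficients of (2.9) in (2.7). By the first step it lies in the class where uniqueness holds.

The operator $B_\zeta$ is holomorphic for small complex $\zeta$. This follows from (iii) and Cauchy's estimates under $\mathcal H_1$, and is obvious under $\mathcal H_2$. Lemma 2.1 and the density of $C_c^\infty$ give (a), and the extension in (b) for $k=0$.

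**Third step: higher norms.** Assume $\mathcal H_2$ and let $D=\Lambda^{k/2}$. The operator $B_\zeta$ is a sum of words of length at most $2$ in $y,\nabla_y$, with coefficients depending on $x$. So the commutator $[D,y\cdot\nabla_x+B_\zeta]$ is a sum of words of length at most $k$, with bounded coefficients, each preceded by at most one further letter $y_i$ or $\partial_{y_i}$. Therefore $[D,y\cdot\nabla_x+B_\zeta]D^{-1}$ is bounded from $\mathbb L^2$ to $\mathcal V'$, and

$$D(y\cdot\nabla_x+B_\zeta)D^{-1}=y\cdot\nabla_x+B^{(k)}_\zeta,$$

where $B_\zeta^{(k)}$ is again holomorphic and coercive. Lemma 2.1 applied to this operator, together with uniqueness, gives the statements in $\mathbb H^k$.

The difference of the solutions for $\vartheta$ and $\vartheta'$ solves (2.2), with a source equal to $B_\zeta-B'_\zeta$ applied to the second solution. Bounding this source in $\mathcal V'$, or in $\mathbb L^2$ as in (2.3), gives (2.5). The transposed equations, read backwards in $r$, have the same form. □

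### 2.2. Hypoellipticity and mixing.

In this subsection we assume $\mathcal H_2$. Put $[u]_\varrho=\|\langle D_x\rangle^\varrho\langle y\rangle^{-1}u\|$. We need a stationary version of the estimates of Bouchut (2002).

**Lemma 2.10.** *(a) The set of $u\in\mathbb H^2$ such that $\|u\|_{\mathcal V}+\|y\cdot\nabla_xu\|_{\mathcal V'}\le1$ is relatively compact in $\mathbb L^2$.*

*(b) For $u\in\mathbb H^4$ one has $\|u\|_{\mathcal V}+[u]_{2/3}\le C(\|\mathcal Lu\|+\|u\|)$, and likewise for $\mathcal L^{\mathsf T}$.*

*Proof.* Let $A_\xi=\Delta_y+\mathrm i\xi\cdot y$. We first check that

$$\|\nabla_y^2f\|+|\xi|^{1/3}\|\nabla_yf\|+|\xi|^{2/3}\|f\|\le C\|A_\xi f\|. \tag{2.11}$$

By rotation and scaling take $\xi\cdot y=y_1$ and $\|A_\xi f\|=1$. Integrations by parts give

$$\|\nabla f\|^2\le\|f\|,\qquad\|\Delta f\|^2+\|y_1f\|^2\le1+2\|f\|\|\nabla f\|,\qquad\|f\|^2\le2\|y_1f\|\|\nabla f\|.$$

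Hence $\|f\|^3\le4+8\|f\|^{3/2}$, and (2.11) follows.

Now let $f=\langle y\rangle^{-1}u$. In case (a), $(y\cdot\nabla_x+\Delta_y)f$ is bounded in $\mathbb L^2_xW^{-1,2}_y$. The dual form of (2.11), applied to each Fourier mode in $x$, bounds $[u]_{1/3}$. Rellich's theorem and the bound on $\|\sqrt Hu\|$ give compactness.

In case (b), coercivity bounds $\|u\|_{\mathcal V}$, and then $\|(y\cdot\nabla_x+a:\nabla_y^2)f\|$. By a linear change of variables, (2.11) holds with $a(x_0):\nabla_y^2$ in place of $\Delta_y$. Apply it on each piece of a partition of unity in $x$, fine enough for $(a(x)-a(x_0)):\nabla_y^2$ to be absorbed in the left hand side. The commutators with the partition are bounded by $C\|u\|$. □

**Proposition 2.12.** *There is a unique invariant probability. Its density $p=\psi q$ is everywhere positive, $\|q\|_m\le C$, and*

$$\|S_tu-\langle q,u\rangle\psi\|\le Ce^{-t/C}\|u\|, \tag{2.13}$$

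$$q-q'=\int_0^\infty S_t^{\mathsf T}(\mathcal L-\mathcal L')^{\mathsf T}q'\,dt,\qquad\|q-q'\|\le C\|\vartheta-\vartheta'\|. \tag{2.14}$$

*Proof.* Let $T=S_1^{\mathsf T}$, $k\in\{0,m\}$ and $u\in\mathbb H^{k+2}$. Cauchy's estimate gives $\|\mathcal L^{\mathsf T}Tu\|_k\le C\|u\|_k$. By the coercivity found in the third step above, $\Lambda^{k/2}Tu$ satisfies the bound of Lemma 2.10(a), up to a factor $C\|u\|_k$. So $T$ maps the unit ball of $\mathbb H^k$ into a compact set independent of $\vartheta$. Cutting along the spectrum of $\Lambda$, we deduce the Doeblin–Fortet inequality

$$\|Tu\|_m\le\tfrac12\|u\|_m+C\|u\|. \tag{2.15}$$

The compact operator $T$ on $\mathbb L^2$ contracts the weaker norm $\int\psi|u|$. It therefore has no eigenvalue outside the closed unit disc and no Jordan block on the unit circle. Its powers are bounded on $\mathbb L^2$, hence on $\mathbb H^m$ by (2.15). The spectral projection for an eigenvalue $\lambda$ of modulus $1$ is the limit of the Cesàro means of $\lambda^{-n}T^n$. It preserves the dense subspace $\mathbb H^m$ and has finite rank, so all corresponding eigenvectors $u$ belong to $\mathbb H^m$.

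For such $u$, the Feynman–Kac formula gives

$$\lambda\,(\psi u)(z)=\mathbb E_z\Big[e^{\int_0^1\mathrm{tr}\,c(\check X_t)dt}\,(\psi u)(\check Z_1)\Big],$$

where $\check Z$ has generator $-y\cdot\nabla_x-b\cdot\nabla_y+a:\nabla_y^2$. The positive kernel on the right preserves integrals. Integrating the modulus of both sides, we see that the triangle inequality is an equality for almost every $z$.

The law of $\check Z_1$ has full support. Indeed it charges every neighbourhood of the endpoint of a controlled path (Stroock and Varadhan (1972)), and any smooth position path with the right initial data is controlled. So $u$ has constant phase, $\lambda=1$, and a nonzero $u$ vanishes nowhere. An eigenvector with $\langle u,\psi\rangle=0$ is thus zero. Since $S_1\psi=\psi$, the eigenvalue $1$ is present and simple. Call $q$ the eigenvector with $\langle q,\psi\rangle=1$. It is fixed by every $S_t^{\mathsf T}$.

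This proves (2.13) for each $\vartheta$. The constants are uniform because $\Theta$ is compact and $S_1$ is norm continuous in $\vartheta$ by (2.5). Iterating (2.15) from a fixed smooth $u$ with $\langle u,\psi\rangle=1$ gives $\|q\|_m\le C$. The same iteration for $S_1$ shows that $P_ng\to\int gp$ pointwise for $g\in C_c^\infty$, whence uniqueness.

Finally, $\partial_tS_t^{\mathsf T}q'=S_t^{\mathsf T}(\mathcal L-\mathcal L')^{\mathsf T}q'$ and $(\mathcal L-\mathcal L')\psi=0$. So (2.14) follows from (2.13) and (2.3). □

## 3. IDENTIFICATION OF THE DRIFT TERM AND OF THE DIFFUSION TERM: WHOLE SPACE CASE.

**Theorem 3.1.** *Consider two models satisfying $\mathcal H_1$, possibly with different functions $V$ and different constants. Assume that $(X_0,X_t,X_{2t})$ has the same law in both, for all $t$ in a set having an accumulation point in $(0,+\infty)$. Then the two models have the same $b$, $\sigma$ and $\mu$.*

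*In particular, under (D2), the joint law of two consecutive gaps and of the three corresponding positions determines $b$, $\sigma$ and $\mu$.*

**Remark 3.2.** The gaps need not be small compared with any time scale of the system, and the behaviour of $b$ at infinity need not be known. ♢

*Proof.* We first show that, for small $\kappa>0$,

$$\int|u|\,d\mu\le C\|e^{-\kappa H}u\|. \tag{3.3}$$

Let $\mathbb E^0$ refer to the Gaussian process obtained for $b=0$, and let $\mathcal D_\tau$ be the Girsanov density. Since $\sqrt H$ is Lipschitz, this process satisfies

$$\sup_{t\le\tau}H(Z_t)\le C\big(H(z)+\sup_{t\le\tau}|W_t|^2\big)\qquad(\tau\le1).$$

As $|b|^2\le CH$, for small $\tau$ we get

$$\mathbb E^0_z\mathcal D_\tau^2\le\Big(\mathbb E_z^0\,e^{6\int_0^\tau|\sigma^{-1}b(Z_t)|^2dt}\Big)^{1/2}\le Ce^{C\tau H(z)}.$$

For small $\kappa$, the Gaussian transition density satisfies $p^0_\tau(z,z')e^{2\kappa H(z')}\le C_\tau e^{C\kappa H(z)}$. By the Cauchy–Schwarz inequality,

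$$P_\tau|u|(z)\le C_\tau e^{C(\tau+\kappa)H(z)}\|e^{-\kappa H}u\|.$$

Choose $C(\tau+\kappa)\le\kappa_0$ and integrate against $\mu$ to obtain (3.3). Girsanov's theorem also shows that $\mu$ has full support.

Let $f,h,g$ be bounded and continuous. We have

$$\mathbb E[f(X_0)h(X_t)g(X_{2t})]=\int f\,P_t(h\,P_tg)\,d\mu .$$

Near any $t_0>0$, apply Proposition 2.4(a) twice, starting from a $\kappa$ so small that (3.3) holds with $\kappa e^{2Mt_0}$. This shows that the expectation is real analytic on $(0,+\infty)$. Hence the laws of $(X_0,X_t,X_{2t})$ agree in the two models for every $t>0$.

Now let $t\to0$. By (1.1) and stationarity, with errors measured in $\mathbb L^2(\mathbb P)$,

$$\Delta_1:=\frac{X_t-X_0}t=Y_0+\sigma G_1+O(t),\qquad
\Delta_2:=\frac{X_{2t}-2X_t+X_0}{t^2}=b(Z_0)+\sigma G_2+o(1).$$

Here $(G_1,G_2)$ is centered Gaussian and independent of $Z_0$, with variances $\frac t3Id$ and $\frac2{3t}Id$, and covariance $\frac16Id$. The limit laws of $(X_0,\Delta_1)$ and $\sqrt t\,\Delta_2$ determine $\mu$ and $\sigma$. For $\varphi\in C_c^\infty$, Gaussian integration by parts gives

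$$\mathbb E[\varphi(X_0,\Delta_1)\Delta_2]\longrightarrow\int\Big(\varphi\,b+\frac16\sigma^2\nabla_y\varphi\Big)d\mu .$$

So $b$ is determined $\mu$-almost everywhere, hence everywhere.

Under (D2), the law of the data determines that of $(X_0,X_t,X_{t+t'})$ for $\nu\otimes\nu$-almost all $(t,t')$. By continuity it does so for all $t,t'$ in the support of $\nu$, which has an accumulation point. □

## 4. ESTIMATION OF THE FORCE, OF THE DAMPING AND OF THE DIFFUSION TERM: PERIODIC CASE.

We assume $\mathcal H_2$ and work in the stationary regime. We write $\rho[\xi]=\int e^{-\mathrm i\xi\cdot x}\rho(x)dx$ for $\xi\in\mathbb Z^d$, and $\Pi_{>K}$ for the projection on frequencies $|\xi|>K$.

### 4.1. Stability.

Fix a sequence $(t_i)_{i\ge1}$ of distinct points in a compact subset of $(0,+\infty)$. Let $N>2/\inf_i t_i$ be an integer. For $i\le N$, let $\pi_i$ be a probability on $[t_i-1/N,t_i+1/N]$. Let $J_N$ be the set of indices $\iota=(i,j,\xi_-,\xi_+)$ with $i,j\le N$, $\xi_\pm\in\mathbb Z^d$ and $|\xi_\pm|\le N$. With $f=e^{\mathrm i\xi_-\cdot x}$ and $g=e^{\mathrm i\xi_+\cdot x}$, define

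$$\alpha=\int S_t^{\mathsf T}(fq)\,\pi_i(dt),\qquad\beta=\int S_t(g\psi)\,\pi_j(dt),\qquad\rho^\iota_\vartheta(x)=\int\alpha\beta\,dy. \tag{4.1}$$

By the Markov property,

$$\int h\,\rho_\vartheta^\iota\,dx=\iint\Gamma_\vartheta(t,t')\,\pi_i(dt)\pi_j(dt'),\qquad\Gamma_\vartheta(t,t')=\mathbb E[f(X_{-t})h(X_0)g(X_{t'})]. \tag{4.2}$$

For a family $\rho=(\rho^\iota)$, put

$$|\rho|_{N,K}^2=\sum_{\iota\in J_N}\sum_{|\xi|\le K}(1+|\xi|^2)\,|\rho^\iota[\xi]|^2 .$$

**Theorem 4.3.** *Assume $\mathcal H_2$. There is $N$, depending only on $\Theta$ and $(t_i)$, such that for all $\pi_1,\dots,\pi_N$ as above, all $K\ge N$ and all $\vartheta,\vartheta'\in\Theta$,*

$$\|\vartheta-\vartheta'\|\le N\,|\rho_\vartheta-\rho_{\vartheta'}|_{N,K}+N\,\|\Pi_{>K/2}(\vartheta-\vartheta')\|. \tag{4.4}$$

**Remark 4.5.** Letting $K\to+\infty$ gives $\|\vartheta-\vartheta'\|\le C\max_{\iota\in J_N}\|\rho^\iota_\vartheta-\rho^\iota_{\vartheta'}\|_{W^{1,2}}$. Thus finitely many functions of a single position determine the three coefficients, with Lipschitz stability on all of $\Theta$ and the loss of one derivative. ♢

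We begin with some Fourier analysis. Suppose that $E(x,\xi,y)$ satisfies $\|\partial_x^\gamma E(x,\xi,\cdot)\|_{\mathbb L^2_y}\le A|\xi|^\varrho$ for $|\gamma|\le d+2$, where $|\varrho|\le1$. Then

$$\sum_{\xi\ne0}\Big|\iint e^{-\mathrm i\xi\cdot x}E(x,\xi,y)u(x,y)\,dx\,dy\Big|^2\le CA^2\|\langle D_x\rangle^\varrho u\|^2. \tag{4.6}$$

Indeed the $l$-th Fourier coefficient of $E$ in $x$ has norm at most $CA\langle l\rangle^{-d-1}\langle\xi-l\rangle^\varrho$, and Young's inequality applies. The same holds without the variable $y$.

A *symbol* is a function $\mathsf s(x,\omega)$ on $\mathbb T^d\times\mathbb S^{d-1}$, possibly matrix valued, which is continuous together with its $x$-derivatives up to order $d+2$. Write $\mathsf s=\sum_l\mathsf s_l(\omega)e^{\mathrm il\cdot x}$ and set

$$\mathrm{Op}(\mathsf s)=\sum_l\mathsf s_l(D_x/|D_x|)\,e^{\mathrm il\cdot x},$$

where the multipliers vanish at frequency $0$. This series converges in operator norm on $\mathbb L^2$. The commutator of $e^{\mathrm il'\cdot x}$ and $\mathsf s_l(D_x/|D_x|)$ is a shift times a multiplier tending to $0$ at infinity, so it is compact. Hence $\mathrm{Op}(\mathsf s')\mathrm{Op}(\mathsf s)-\mathrm{Op}(\mathsf s'\mathsf s)$ is compact.

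Finally, let $k_\pm(v)=\int_0^\infty e^{\pm\mathrm itv}dt$, a tempered distribution on $\mathbb R$. Then $vk_-=-\mathrm i$ and $k_++k_-=2\pi\mathsf D$, where $\mathsf D$ is the Dirac mass at $0$.

**Lemma 4.7.** *Let $w$ and finitely many $\Phi_j$ stay in a bounded subset of $\mathbb H^{3d+10}$. Let $u,u_1\in\mathbb H^4$ and $\delta_j\in\mathbb L^2(\mathbb T^d)$ satisfy $\mathcal Lu=u_1-\sum_j\delta_j(x)\Phi_j$. Then*

$$\Big\|\,|D_x|\int uw\,dy-\sum_j\mathrm{Op}(\mathsf s_j)\delta_j\Big\|\le C\Big([u]_{1/2}+[u_1]_{1/2}+\sum_j\|\delta_j\|_{W^{-1,2}}\Big),$$

*where $\mathsf s_j(x,\omega)=\int k_+(\omega\cdot y)\,\Phi_jw\,dy$ is a symbol depending continuously on $(\Phi_j,w)$. The same holds for $\mathcal L^{\mathsf T}$, with $k_-$ in place of $k_+$.*

*Proof.* For $\xi\ne0$ and $\omega=\xi/|\xi|$, put

$$k(x,\xi,y)=\int_0^\infty\exp\Big(\mathrm it\,\omega\cdot y-\frac{t^3\,a(x)\omega\cdot\omega}{3|\xi|}\Big)dt .$$

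Applying $\mathrm i\xi\cdot y+a:\nabla_y^2$ to the integrand gives $|\xi|$ times its derivative in $t$. Hence $(\mathrm i\xi\cdot y+a:\nabla_y^2)k=-|\xi|$, and

$$\mathcal L^{\mathsf T}(e^{-\mathrm i\xi\cdot x}kw)=e^{-\mathrm i\xi\cdot x}(-|\xi|w+E).$$

Each term of $E$ is the product of a coefficient, of one of $k,\nabla_xk,\nabla_yk$, and of a word of length at most $2$ applied to $w$.

By Plancherel's formula in $v=\omega\cdot y$, for $|\gamma|\le d+3$,

$$\|\partial_x^\gamma k\|_{\mathbb L^2(dv)}\le C|\xi|^{1/6},\qquad\|\partial_x^\gamma\partial_vk\|_{\mathbb L^2(dv)}\le C|\xi|^{1/2}.$$

By the Sobolev embedding, words of length at most $2d+9$ applied to $w$ or $\Phi_j$ are bounded functions. This supplies the decay in the directions orthogonal to $\omega$. So $\langle y\rangle E$ and $\langle y\rangle kw$ satisfy the assumption of (4.6) with $\varrho=1/2$.

Test the equation against $e^{-\mathrm i\xi\cdot x}kw$. We get

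$$|\xi|\Big(\int uw\,dy\Big)[\xi]=\sum_j\int e^{-\mathrm i\xi\cdot x}\delta_j\Big(\int k\,\Phi_jw\,dy\Big)dx+\iint e^{-\mathrm i\xi\cdot x}(Eu-kw\,u_1)\,dx\,dy .$$

By (4.6), the last term has $\ell^2$ norm at most $C([u]_{1/2}+[u_1]_{1/2})$.

Let $G_j(x,\eta)=\int e^{\mathrm i\eta\cdot y}\Phi_jw\,dy$. For $|\gamma|\le d+2$ we have $|\partial_x^\gamma G_j|\le C\langle\eta\rangle^{-5}$. Moreover

$$\int k\,\Phi_jw\,dy=\int_0^\infty e^{-t^3a\omega\cdot\omega/(3|\xi|)}G_j(x,t\omega)\,dt,\qquad\mathsf s_j(x,\omega)=\int_0^\infty G_j(x,t\omega)\,dt .$$

So $\mathsf s_j$ is a symbol, continuous in $(\Phi_j,w)$. The two integrals differ by $O(1/|\xi|)$, as do their $x$-derivatives up to order $d+2$. We conclude by (4.6) with $\varrho=-1$. For $\mathcal L^{\mathsf T}$, replace $k$ by $\bar k$. □

*Proof of Theorem 4.3.* Suppose that (4.4) fails for every large $N=n$, with parameters $\vartheta_n,\vartheta'_n$, measures $\pi_{i,n}$ and $K_n\ge n$. For any quantity $U_\vartheta$, write

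$$\mathbf D_nU=\frac{U_{\vartheta_n}-U_{\vartheta_n'}}{\|\vartheta_n-\vartheta_n'\|},\qquad\delta_n=\mathbf D_n\vartheta .$$

Then

$$\|\delta_n\|=1,\qquad|\mathbf D_n\rho|_{n,K_n}\le1/n,\qquad\|\Pi_{>K_n/2}\delta_n\|\le1/n. \tag{4.8}$$

Along a subsequence, $\vartheta_n\to\vartheta$ and $\vartheta'_n\to\vartheta'$ in $C^{m+2}$, and $\delta_n$ converges weakly in $\mathbb L^2$. For a triple $\delta=(\delta_F,\delta_c,\delta_a)$ we use the notation

$$\delta_b=\delta_F-\delta_cy,\qquad L_\delta=\delta_b\cdot\nabla_y+\delta_a:\nabla_y^2,\qquad\mathcal L_\delta=\psi L_\delta\psi^{-1}.$$

**First step: the weak limit $\delta$ of $\delta_n$ is zero.**

Let $f,h,g$ be exponentials. We have $\Gamma_\vartheta(t,t')=\langle S_t^{\mathsf T}(fq),h\,S_{t'}(g\psi)\rangle$. By (2.5) and (2.14), the functions $\mathbf D_n\Gamma$ are holomorphic and uniformly bounded near each point of $(0,+\infty)^2$. By (4.2) and (4.8), any locally uniform limit vanishes at every $(t_i,t_j)$, and therefore identically. Montel's theorem gives $\mathbf D_n\Gamma\to0$ on $(0,+\infty)^2$.

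The sequence $\mathbf D_n\Gamma$ is also bounded in $C^4([0,1]^2)$. To see this, write

$$\partial_t^j\partial_{t'}^l\Gamma=\big\langle(\mathcal L^{\mathsf T})^jS_t^{\mathsf T}(fq),\ h\,\mathcal L^lS_{t'}(g\psi)\big\rangle,\qquad j+l\le4,$$

and change the parameter in one factor at a time. After transposing the other factors, each term pairs a function bounded in $\mathbb L^2$ with either $\mathbf D_nq$ or a normalized difference of operators applied to a function bounded in $\mathbb H^{m-8}$. These are controlled by (2.3), (2.5) and (2.14).

By Ascoli's theorem, the derivatives at the origin converge:

$$\mathbf D_n\int p\,f\,L^j(h\,L^lg)\,dx\,dy\longrightarrow0\qquad(j+l\le3).$$

By linearity we may replace $f(x_-)h(x_0)g(x_+)$ by any trigonometric polynomial in $(x_-,x_0,x_+)$. Let $A=\sin(x_0-x_-)$ and $B=\sin(x_+-x_0)$, coordinatewise, and let $h$ be a trigonometric polynomial. Direct differentiation gives the following values.

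| Test function | $(j,l)$ | Derivative at the origin |
|---|---|---|
| $h(x_0)B^\gamma$, $\gamma$ of length $l\le2$ | $(0,l)$ | $l!\int h\,y^\gamma p$ |
| $h(x_0)A^\gamma B_i$, $\gamma$ of length $j\le1$ | $(j,2)$ | $\int h\,y^\gamma b_i\,p$ |
| $h(x_0)B_iB_k$ | $(0,3)$ | $\int h\,(3y_ib_k+3y_kb_i+4a_{ik})\,p$ |

For $|\gamma|\le2$, the functions $\int y^\gamma\mathbf D_np\,dy$ are bounded in $\mathbb L^2(\mathbb T^d)$. By the first line they tend weakly to $0$. Since $b$ is affine in $y$, the second line then gives $\int y^\gamma\delta_b\,p'\,dy=0$ for $|\gamma|\le1$ and almost every $x$. Hence $\int|\delta_b|^2p'\,dy=0$, so $\delta_F=0$ and $\delta_c=0$. The third line now gives $\delta_a\int p'dy=0$. Thus $\delta=0$.

In particular $\vartheta=\vartheta'$, since otherwise $\delta_n$ would converge strongly to a nonzero limit.

**Second step: the leading term of $\mathbf D_n\rho$.**

Fix $\iota$. Let $\alpha_n,\beta_n$ and $\alpha_n',\beta_n'$ be given by (4.1) for $\vartheta_n$ and $\vartheta_n'$. They are bounded in $\mathbb H^m$. In $\mathbb L^2$, hence in $\mathbb H^{m-2}$, they converge to

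$$\alpha^\iota=S^{\mathsf T}_{t_i}(fq),\qquad\beta^\iota=S_{t_j}(g\psi),$$

computed at $\vartheta$. For $l=0,1,2$ put

$$u_{l,n}=\mathbf D_n(\mathcal L^l\beta)=\int\partial_t^l\,\mathbf D_n\big(S_t(g\psi)\big)\,\pi_{j,n}(dt).$$

These functions are bounded in $\mathbb L^2$, by (2.5) and Cauchy's estimates.

They also tend weakly to $0$. Indeed $\mathcal L_{\delta_n}w_n$ tends weakly to $0$ whenever $w_n$ converges in $\mathbb H^{2d+2}$. So does, for real $t$,

$$\mathbf D_n\big(S_t(g\psi)\big)=\int_0^tS^{\vartheta_n}_{t-r}\,\mathcal L_{\delta_n}\,S_r^{\vartheta_n'}(g\psi)\,dr,$$

since the semigroups converge in norm. Vitali's theorem extends this to the time derivatives, locally uniformly in $t>0$.

For $l=0,1$ we have

$$\mathcal L^{\vartheta_n}u_{l,n}=u_{l+1,n}-\mathcal L_{\delta_n}(\mathcal L^{\vartheta'_n})^l\beta_n',$$

and the right hand side is bounded in $\mathbb L^2$. By Lemma 2.10(b), $\|u_{l,n}\|_{\mathcal V}+[u_{l,n}]_{2/3}$ is bounded. So $u_{l,n}\to0$ strongly in $\mathbb L^2$, and $[u_{l,n}]_{1/2}\to0$ by interpolation. The same argument applies to $\mathbf D_n((\mathcal L^{\mathsf T})^l\alpha)$, because $\mathbf D_nq$ tends weakly to $0$ by (2.13) and (2.14).

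Now $\mathbf D_n\rho^\iota=\int(\alpha_n'\,\mathbf D_n\beta+\beta_n\,\mathbf D_n\alpha)\,dy$ and $\|\delta_n\|_{W^{-1,2}}\to0$. Lemma 4.7 gives

$$|D_x|\,\mathbf D_n\rho^\iota-\mathrm{Op}(\mathsf s^\iota)\delta_n\longrightarrow0\quad\text{in }\mathbb L^2. \tag{4.9}$$

The row vector $\mathsf s^\iota(x,\omega)$ acts on constant triples $\delta$ by $\mathsf s^\iota(x,\omega)\delta=Q(\alpha^\iota,\beta^\iota)$, where

$$Q(\alpha,\beta)=\int\Big(k_+(\omega\cdot y)\,\alpha\,\mathcal L_\delta\beta+k_-(\omega\cdot y)\,\beta\,\mathcal L_\delta^{\mathsf T}\alpha\Big)(x,y)\,dy .$$

**Third step: the symbols have no common kernel.**

Fix $(x_0,\omega)$ and a constant complex triple $\delta$, with $\delta_c$ and $\delta_a$ symmetric. Assume that $\mathsf s^\iota(x_0,\omega)\delta=0$ for all $\iota$.

The form $Q$ is continuous on $\mathbb H^{m-10}\times\mathbb H^{m-10}$. For trigonometric polynomials $f,g$, the function $Q(S_t^{\mathsf T}(fq),S_{t'}(g\psi))$ is thus analytic on $(0,+\infty)^2$. It vanishes at every $(t_i,t_j)$, hence everywhere. Differentiating at the origin gives

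$$Q\big((\mathcal L^{\mathsf T})^j(fq),\ \mathcal L^l(g\psi)\big)=0\qquad(j,l\le5).$$

Take $g=\mathsf p_2(\sin(x-x_0))$, with $\mathsf p_2$ a homogeneous polynomial of degree $l$. At $x=x_0$, only the terms in which all $l$ transport derivatives fall on $g$ survive. Hence $\mathcal L^l(g\psi)(x_0,y)=l!\,\mathsf p_2(y)\psi$. Choosing $f$ in the same way, we find that $Q(\mathsf p_1q,\mathsf p_2\psi)=0$ for all polynomials $\mathsf p_1,\mathsf p_2$ in $y$ of degree at most $5$.

With $v=\omega\cdot y$, an integration by parts turns this into

$$\int\Big(2\pi\mathsf D(v)\,L_\delta\mathsf p_2+2k_-'(v)\,\omega\cdot\delta_a\nabla\mathsf p_2+\mathsf p_2\,L_\delta k_-\Big)\,\mathsf p_1\,p(x_0,y)\,dy=0,$$

where $L_\delta k_-=(\omega\cdot\delta_b)k_-'+(\omega\cdot\delta_a\omega)k_-''$. We have $v^2k_-'=\mathrm i$, $v^3k_-''=-2\mathrm i$ and $p>0$. We make four successive choices.

1. Let $\mathsf r=v\,\omega\cdot\delta_b-2\,\omega\cdot\delta_a\omega$, and take $\mathsf p_2=1$, $\mathsf p_1=v^3\bar{\mathsf r}$. Then $\int|\mathsf r|^2p\,dy=0$. Hence $\omega\cdot\delta_a\omega=0$ and $\omega\cdot\delta_b\equiv0$, so that $L_\delta k_-=0$.
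2. Take $\mathsf p_2=y_i$, $\mathsf p_1=v^2$. This gives $\delta_a\omega=0$, and only the Dirac term remains.
3. Take $\mathsf p_2=y_i$, $\mathsf p_1=\overline{(\delta_b)_i}$. Then $\delta_b=0$ on $\omega^\perp$, so $\delta_F=0$ and $\delta_c$ vanishes on $\omega^\perp$. By the first choice and symmetry, $\delta_c\omega=0$. Hence $\delta_c=0$.
4. Take $\mathsf p_2=y_iy_k$, $\mathsf p_1=1$. This gives $\delta_a=0$.

**Fourth step: conclusion.**

By compactness of $\mathbb T^d\times\mathbb S^{d-1}$, finitely many rows $\mathsf s^\iota$ form a matrix $\mathsf s(x,\omega)$ which is everywhere injective. By (4.8) and (4.9), the part of $\mathrm{Op}(\mathsf s)\delta_n$ with frequencies $|\xi|\le K_n$ tends to $0$. The other part has norm at most

$$C\|\Pi_{>K_n/2}\delta_n\|+\sum_{|l|\ge K_n/2}\|\mathsf s_l\|_\infty\longrightarrow0 .$$

Apply $\mathrm{Op}((\mathsf s^*\mathsf s)^{-1}\mathsf s^*)$. We obtain $(Id+\mathcal K)\delta_n\to0$ for a compact operator $\mathcal K$. Since $\delta_n$ tends weakly to $0$, it follows that $\|\delta_n\|\to0$. This contradicts (4.8). □

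### 4.2. The estimator.

We apply Theorem 4.3 as follows.

* For (D1), take $t_i=1+1/i$, let $N$ be given by the theorem and put $\Delta_0=1/N$. If $\Delta\le\Delta_0$, choose integers $k_i$ with $|k_i\Delta-t_i|\le1/N$. Let $\pi_i$ be the point mass at $k_i\Delta$, and $w_i=1$.
* For (D2), take distinct points $t_i$ in the support of $\nu$, and let $N$ be given by the theorem. With $I_i=[t_i-1/N,t_i+1/N]$, put $k_i=1$, $w_i=\mathbf 1_{I_i}/\nu(I_i)$ and $\pi_i=w_i\nu$.

For $\iota=(i,j,\xi_-,\xi_+)\in J_N$, let $\Xi_\ell^\iota(\xi)$ be the variable (1.2) with $(w,k)=(w_i,k_i)$ and $(w',k')=(w_j,k_j)$. By (4.2), its expectation is $\rho_\vartheta^\iota[\xi]$.

Let $\bar k=\max_{i\le N} k_i$ and $K_n=n^{1/(2s+2+d)}$. For $|\xi|\le K_n$, define $\hat\rho_n^\iota[\xi]$ as the mean of $\Xi^\iota_\ell(\xi)$ over

$$\max\big(\bar k,\ \tfrac12|\xi|^{2s+2+d}\big)\le\ell\le n-\bar k .$$

The lower limit does not depend on $n$. So each coefficient is a running mean, and its update only uses the last $2\bar k+1$ observations. Finally, let $\hat\vartheta_n$ be a measurable minimizer of the continuous function $\vartheta\mapsto|\hat\rho_n-\rho_\vartheta|_{N,K_n}$ on the compact set $\Theta$.

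**Theorem 4.10.** *Assume $\mathcal H_2$, and either (D2) or (D1) with $\Delta\le\Delta_0$. In the stationary regime, for $n$ large,*

$$\sup_{\vartheta\in\Theta}\ \mathbb E_\vartheta\Big(\|\hat\vartheta_n-\vartheta\|^2+\|p_{\hat\vartheta_n}-p_\vartheta\|^2\Big)\le C\,n^{-2s/(2s+2+d)},$$

*where $C$ depends on $\Theta$ and on the design.*

**Remark 4.11.** Here $p_\vartheta$ is the joint density of position and velocity. So the invariant density, the drift term and the diffusion term are estimated from the same data. ♢

*Proof.* The variables $\Xi_\ell^\iota(\xi)$ are bounded uniformly in $\xi$. Let $\ell'>\ell+2\bar k$. By the Markov property, the covariance of $\Xi_\ell^\iota(\xi)$ and $\Xi^\iota_{\ell'}(\xi)$ is that of two bounded functions of $Z_{T_{\ell+\bar k}}$ and $Z_{T_{\ell'-\bar k}}$. The gaps are bounded below, so by (2.13) it decays exponentially in $\ell'-\ell$.

For $n$ large each mean has at least $n/3$ terms, hence variance at most $C/n$. Therefore

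$$\mathbb E_\vartheta|\hat\rho_n-\rho_\vartheta|^2_{N,K_n}\le CK_n^{d+2}/n .$$

By minimality, $|\rho_{\hat\vartheta_n}-\rho_\vartheta|_{N,K_n}\le2|\hat\rho_n-\rho_\vartheta|_{N,K_n}$. Also $\|\Pi_{>K_n/2}(\hat\vartheta_n-\vartheta)\|\le CK_n^{-s}$. The result follows from (4.4) and (2.14). □

## 5. OPTIMALITY OF THE RATE.

**Theorem 5.1.** *Assume $\mathcal H_2$, and either (D2) or (D1) with any $\Delta>0$. In the stationary regime, for $n$ large, every estimator $\hat c_n$ based on $(T_\ell,X_{T_\ell})_{\ell\le n}$ satisfies*

$$\sup_{\vartheta\in\Theta}\mathbb E_\vartheta\|\hat c_n-c\|^2\ge C^{-1}n^{-2s/(2s+2+d)}.$$

*This remains true if $a=Id$ is known, $F$ is known to be a gradient, and the positions are observed in the covering space $\mathbb R^d$.*

We use the parameters $\vartheta_\phi=(-\nabla\phi,\ Id+\nabla^2\phi,\ Id)$, with $\phi$ smooth and periodic. In the variable $U=Y+\nabla\phi(X)$, equation (1.1) becomes

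$$dX_t=(U_t-\nabla\phi(X_t))\,dt,\qquad dU_t=-U_t\,dt+\sqrt2\,dW_t. \tag{5.2}$$

Let $\mathbb P_\phi$ be the law of the data, and $\mathrm{KL}$ the Kullback–Leibler divergence.

**Lemma 5.3.** *Let $K\ge1$ and $\varepsilon\le1/K$. Assume that $\vartheta_\phi\in\Theta$ and that $\|\nabla^j\phi\|_\infty\le C_0\,\varepsilon K^{j-2}$ for $0\le j\le3$. Then, with $\eta=\varepsilon/K$,*

$$\mathrm{KL}(\mathbb P_\phi|\mathbb P_0)\le C+Cn\eta^2,$$

*where $C$ depends only on $C_0$, $\Theta$ and the design.*

*Proof.* We condition on the times. The gaps lie in $[3\tau,C]$ for a fixed $\tau>0$. We also reveal $(X_0,U_0)$. By Proposition 2.12, its density and second moment are bounded. For $\phi=0$ its law is the product of a uniform and a standard Gaussian law. So it contributes at most $C$, and we may condition on it too.

Consider the auxiliary position equation

$$d\hat X_t=\big(\hat U_t-\mathbf 1_{\mathcal W}(t)\nabla\phi(\hat X_t)\big)dt,\qquad\mathcal W=\bigcup_{\ell=1}^n[T_\ell-\tau,T_\ell], \tag{5.4}$$

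with the same initial state. Let $\mathbb Q$ be the law of $(\hat X_{T_\ell})_{\ell\le n}$ when $\hat U$ is the Ornstein–Uhlenbeck process of (5.2).

**First step: comparing $\mathbb P_\phi$ with $\mathbb Q$.** We use a coupling by change of measure, in the spirit of Guillin and Wang (2012). Starting from (5.2), put $\hat X=X+A$ and $\hat U=U+B$, with $A=B=0$ at time $T_{\ell-1}$. On $[T_{\ell-1},T_\ell-\tau]$, let $B=0$ and $\dot A=\nabla\phi(X)$, so that $|A|\le C\eta$. On $[T_\ell-\tau,T_\ell)$, with $r=T_\ell-t$, let

$$\dot A=B+\nabla\phi(X)-\nabla\phi(X+A),\qquad\dot B=-12A/r^2-6B/r .$$

In the time $-\log r$, the pair $(A/r^2,B/r)$ solves a linear system with matrix

$$\begin{pmatrix}2&1\\-12&-5\end{pmatrix},$$

up to a perturbation bounded by $Cr|A/r^2|$. The eigenvalues are $-1$ and $-2$, and $r$ is integrable in this time. By Gronwall's lemma the pair stays bounded by $C\eta$. Hence $A=B=0$ at $T_\ell$, and $|B|+|\dot B|\le C\eta$.

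So $(\hat X,\hat U)$ solves (5.4), and $\hat X_{T_\ell}=X_{T_\ell}$ for all $\ell$. Moreover $\hat U$ is an Ornstein–Uhlenbeck process with the additional adapted drift $B+\dot B$. Girsanov's theorem gives $\mathrm{KL}(\mathbb P_\phi|\mathbb Q)\le Cn\eta^2$.

**Second step: comparing $\mathbb Q$ with $\mathbb P_0$.** For $\phi=0$, the model (5.4) yields $\mathbb P_0$. In both models, reveal also the state $\hat Z=(\hat X,\hat U)$ at the times $T_\ell+\tau$. Fix $T=T_\ell$ and condition on the previously revealed state. We compare the two laws of $\mathcal O=(\hat X_T,\hat Z_{T+\tau})$.

In both models $\mathcal O$ is the same function of $\Omega=(\hat X_T,(\hat U_t)_{|t-T|\le\tau})$. Given this piece of $\hat U$, the position $\hat X_{T-\tau}$ has the same Gaussian density $\mathsf g$ in both models, with scalar covariance at least $C^{-1}Id$.

Let $x^\phi$ solve $\dot x=\hat U-\nabla\phi(x)$ backwards from $x_T=\hat X_T$. By Liouville's formula, the likelihood ratio of $\Omega$ is

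$$\mathcal R=\frac{\mathsf g(x^\phi_{T-\tau})}{\mathsf g(x^0_{T-\tau})}\exp\Big(\int_{T-\tau}^T\Delta_x\phi(x_t^\phi)\,dt\Big).$$

We have $|x^\phi-x^0|\le C\eta$. So the logarithm of the first factor is $O(\eta(1+|G|))$, where $G$ is standard Gaussian when $\phi=0$. The integral is $O(\varepsilon)$, and replacing $x^\phi$ by $x^0$ changes it by $O(\varepsilon^2)$. Since $\varepsilon^2\le\eta$,

$$\mathbb E_0\Big(\mathcal R-1-\int_0^\tau\Delta_x\phi(\hat X_{T-r})\,dr\Big)^2\le C\eta^2. \tag{5.5}$$

For $\phi=0$ and given $\mathcal O$, the variable $\hat X_{T-r}$ is Gaussian with scalar covariance at least $C^{-1}r^2Id$. Indeed, take a smooth function $h$ supported in $(T-2\tau,T+\tau)$ and equal to $t-T$ on $[T-\tau,T]$. Shifting one coordinate of the position by $h$ preserves the conditioning and has Cameron–Martin norm at most $C$. It moves $\hat X_{T-r}$ by $r$, which gives the bound.

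Two integrations by parts now yield

$$\big|\mathbb E_0[\Delta_x\phi(\hat X_{T-r})\,|\,\mathcal O]\big|\le C\varepsilon\min\big(1,(Kr)^{-2}\big).$$

The integral of the right hand side in $r$ is at most $C\eta$. The likelihood ratio of $\mathcal O$ is $\mathbb E_0[\mathcal R|\mathcal O]$. By (5.5), the corresponding $\chi^2$ divergence is at most $C\eta^2$, uniformly in the previous state. The Markov property gives

$$1+\chi^2(\mathbb Q|\mathbb P_0)\le(1+C\eta^2)^n.$$

Finally, the entropy inequality applied to $\log(d\mathbb Q/d\mathbb P_0)$ gives

$$\mathrm{KL}(\mathbb P_\phi|\mathbb P_0)\le2\,\mathrm{KL}(\mathbb P_\phi|\mathbb Q)+\log\big(1+\chi^2(\mathbb Q|\mathbb P_0)\big),$$

and the lemma follows. □

*Proof of Theorem 5.1.* Fix a nonzero $\phi_0\in C_c^\infty((0,2\pi)^d)$. Let $K=\lceil n^{1/(2s+2+d)}\rceil$ and $\varepsilon=\varepsilon_0K^{-s}$. For $\varpi\in\{0,1\}^{K^d}$ put

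$$\phi_\varpi(x)=\varepsilon K^{-2}\sum_{j\in\{0,\dots,K-1\}^d}\varpi_j\,\phi_0(Kx-2\pi j).$$

For small $\varepsilon_0$, all the parameters $\vartheta_{\phi_\varpi}$ lie in $\Theta$. The Varshamov–Gilbert lemma provides $M+1$ words $\varpi$, including $0$, with $M\ge2^{K^d/8}$ and mutual Hamming distances at least $K^d/8$. The corresponding damping matrices are at mutual $\mathbb L^2$ distance at least $C^{-1}\varepsilon$. By Lemma 5.3,

$$\mathrm{KL}(\mathbb P_{\phi_\varpi}|\mathbb P_0)\le C+C\varepsilon_0^2K^d\le\tfrac1{10}\log M$$

for small $\varepsilon_0$ and large $n$. Under these conditions, Theorem 2.5 in Tsybakov (2009) states that, for one of the hypotheses, any estimator errs by at least half the separation with probability bounded below. □

## 6. COMMENTS ON THE PREVIOUS SECTIONS.

### 6.1. About the restrictions.

Random gaps cannot be replaced by a fixed step in Theorem 3.1. Take $d=1$, $b=-2y-(1+\omega^2)x$ and $\sigma^2=4(1+\omega^2)$. The position is a Gaussian process with covariance

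$$e^{-|t|}\big(\cos\omega t+\omega^{-1}\sin\omega|t|\big).$$

All positive multiples $\omega$ of $2\pi/\Delta$ give the same law to $(X_{\ell\Delta})_\ell$. This is the classical aliasing problem, see Hansen and Sargent (1983) and Ward, Kirshner and Unser (2012). We do not know whether the condition $\Delta\le\Delta_0$ is needed under $\mathcal H_2$.

Hypothesis $\mathcal H_1$ excludes the Duffing and Van der Pol oscillators, whose drifts grow faster than linearly. Rates are proved only under $\mathcal H_2$. The integer $N$, and hence $\Delta_0$, come from a compactness argument and are not explicit. The statistics are recursive, but we make no claim on the cost of the final minimization. The bound $s\ge5d+24$ has not been optimized. Theorem 5.1 gives the optimality of the rate for $c$ and for the triple, not for $F$, $a$ or $p$ separately.

### 6.2. Comparison with earlier work.

Cattiaux, León and Prieur (2015) obtain pointwise central limit theorems for general smooth drifts, with bursts and an exponent below $1/4$. For the narrower class $\mathcal H_2$, Theorem 4.10 needs no burst. Its $\mathbb L^2$ exponent exceeds $5/11$ and tends to $1/2$ as $s$ grows.

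The works of Pokern, Stuart and Wiberg (2009), Samson and Thieullen (2012) and Ditlevsen and Samson (2019) on partially observed hypoelliptic diffusions are parametric, and rely on small step approximations. Ditlevsen and Sørensen (2004) treat parametric integrated diffusions at a fixed step. That irregular sampling removes aliasing of spectra goes back to Shapiro and Silverman (1960).

The closest non-parametric results at low frequency concern fully observed, reversible, elliptic diffusions. Gobet, Hoffmann and Reiß (2004) found the minimax rates in dimension one, and Chorowski and Trabs (2016) extended them to random times. In higher dimension, Nickl (2024) proved identifiability and stability for a scalar diffusivity. His Lipschitz estimate required a hot spots condition, which was removed by Alberti, Barnes, Jambhale and Nickl (2024).

For $d=1$ our rate is $n^{-s/(2s+3)}$, which is the rate of Gobet, Hoffmann and Reiß for the diffusion coefficient. Here it is attained for a degenerate and non-reversible process, half of whose coordinates are never observed.
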